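# The Number of Expansion Points Needed by Interval Taylor

Claude

*Autonomous unpublished manuscript*

**Abstract:** An interval Taylor form is built from an interval Jacobian matrix and from the value of the constraints at an expansion point. We ask how many expansion points are needed to solve $m$ non-convex constraints in $n$ variables when the interval Jacobian is fixed. Only function evaluations are counted. The work between two evaluations may be exponential.

We first show that, in the worst case over the functions sharing an interval Jacobian, good expansion points cost little more to find than to exhibit. If $k$ points always suffice to certify the minimum of a Lipschitz merit function within $\varepsilon/5$, then $O(k\,m(n+m)\log^2(1/\varepsilon))$ evaluations compute it within $\varepsilon$.

We deduce a dichotomy for systems of inequalities and equations in which the equations have an interval Jacobian of full row rank. Under an explicit condition on the matrix, one expansion point refutes every infeasible system, and the number of evaluations is polynomial in $n$, $m$, $\log(1/\varepsilon)$ and the logarithm of a condition number of the equations. Otherwise $\Omega(1/\varepsilon)$ evaluations are necessary. The rank assumption matters: $n+1$ equations with a well-conditioned interval Jacobian of full column rank can require $2^{\Omega(n)}$ evaluations.

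**Key-words:** intervals, Taylor, expansion point, evaluation complexity, global optimization

## 1 Motivation

Suppose that an interval matrix $[A]$ encloses the Jacobian of $f$ on a box. A single value $f(z)$ then confines $f(x)$ to $f(z)+[A](x-z)$ throughout the box. Interval Newton operators use this enclosure to discard points that cannot be solutions [17].

The expansion point $z$ is free, and is traditionally the midpoint. Lin and Stadtherr [13] take a corner, which makes the relaxation a polytope. Araya, Trombettoni and Neveu [2] use two opposite corners in their contractor `X-Newton`, which accepts arbitrary equations and inequalities. They study how to select the corners. In their experiments, neither the corner that is best for a volume criterion nor additional corners bring much.

Their study leads to a more basic question. If any points of the box may be used, how many are needed, and can a solver find them? In particular, for which matrices is one point enough? For square systems of equations, regularity and its strengthenings support a convergence theory [1, 17]. We know of no counterpart for the inequalities and under-constrained systems of global optimization.

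Lipschitz optimization gives a partial answer. Hansen, Jaumard and Lu [8] compare Piyavskii's algorithm with the best choice of points in dimension one. Bachoc, Cesari and Gerchinovitz [3] obtain upper and lower bounds in any dimension. Their bounds hold for each individual function, but are separated by a factor exponential in $n$. This factor also grows without limit as the known Lipschitz constant approaches the true one.

Bounds polynomial in $n$ and $\log(1/\varepsilon)$ are classical for convex problems [16]. Chen, Li and Yannakakis [5] proved such a bound for fixed points of contractions in the maximum norm, and Haslebacher et al. [9] extended it to $\ell_p$ norms. Fearnley [6] describes a recent polynomial-time algorithm for the maximum norm. These fixed point results concern particular square systems. General Brouwer fixed points require exponentially many evaluations [11].

### Contributions

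We consider solvers that know $[A]$ and learn about $f$ only through its values. Their cost is the worst-case number of evaluations.

After the background of Section 2, we show in Section 3 that this cost is governed by the worst-case size of the smallest certificates (Theorem 1). The loss is a factor $O(m(n+m)\log^2(1/\varepsilon))$ in the count and a factor 5 in the precision. This holds for every interval matrix and every Lipschitz merit function, with no slack in the enclosure.

Section 4 introduces *stable* interval matrices. When the equations have full row rank, which is automatic if there are none, stability is necessary and sufficient for one expansion point to refute every infeasible system. It also separates a cost polynomial in $n$, $m$ and the logarithms of the precision and conditioning from a cost $\Omega(1/\varepsilon)$ (Theorem 2). The upper bound extends to constrained global optimization.

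Section 5 shows that one redundant equation can destroy this alternative. The cost can then be logarithmic in $1/\varepsilon$ and exponential in $n$ (Theorem 3).

Several ideas come from elsewhere. Removing a fixed fraction of the candidates at each evaluation is the principle of [5, 9]. Querying the certificate of a majority vote is a technique of exact learning [10]. Theorem 1 is an analogue of the bound on decision tree depth by certificate sizes (see [4]). That bound uses the fact that two contradictory certificates share a query, which fails here. We replace it by the observation that pointwise quantiles of Taylor bounds still have their slopes in $[A]$. Finally, stability is akin to basis stability in interval linear programming [12], although it involves no right-hand side.

## 2 Background

### Intervals

The norm $\|\cdot\|$ is the maximum norm, and $|d|$ is taken componentwise. The **width** of a box is the length of its longest side.

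We write the $m\times n$ interval matrix as $[A]=[A^c-\Delta,A^c+\Delta]$. A subscript $j$ selects a row. The **relative interior** $[A]^\circ$ is obtained by removing the endpoints of every non-degenerate entry. Row $j$ of the box $[A]d=\{Ad: A\in[A]\}$ is

$$[\,A^c_jd-\Delta_j|d|,\ A^c_jd+\Delta_j|d|\,].$$

Except in Section 5, the constraints are scaled so that $\|A_j\|_1\le1$ for all $j$ and all $A\in[A]$. Both endpoints above are then 1-Lipschitz in $d$.

### Interval Taylor at several points

**Definition 1 (Compatible function).** *A function $f$ with values in $\mathbb R^m$ is* **compatible** *if $f(x)-f(z)\in[A](x-z)$ for all $x,z$ in its domain.*

This is a separate condition on each component $f_j$, and it makes $f$ 1-Lipschitz. It holds if $f$ is differentiable on a box and its Jacobian stays in $[A]$. For a finite nonempty set $Z$ of expansion points, we put

$$T_{f,Z}(x)=\bigcap_{z\in Z}\big(f(z)+[A](x-z)\big).$$

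This box contains $f(x)$.

**Lemma 1.**

1. *For fixed $y$ and $z$, both endpoints of $y+[A](x-z)$ are compatible functions of $x$.*
2. *The componentwise $r$-th largest of finitely many compatible functions is compatible.*
3. *If $f$ is compatible and $y\in T_{f,Z}(x)$, some compatible function agrees with $f$ on $Z$ and takes the value $y$ at $x$.*
4. *Let $f$ be compatible on a box, and let $\pi$ be the componentwise projection onto this box. Then $f(z):=f(\pi z)+A^c(z-\pi z)$ extends $f$ compatibly to $\mathbb R^n$. Moreover, $T_{f,\{\pi z\}}(x)\subseteq T_{f,\{z\}}(x)$ for all $x$ in the box.*

**Proof.** Put $g_j(x)=f_j(x)-A^c_jx$. Compatibility means $|g_j(x)-g_j(z)|\le\Delta_j|x-z|$. Item 1 is the triangle inequality. Item 2 holds because an order statistic changes by at most the largest change among its arguments.

In item 3, the data on $Z\cup\{x\}$ satisfy the inequality. They are extended by McShane's formula $g_j(u)=\min_z(g_j(z)+\Delta_j|u-z|)$, where $z$ ranges over $Z\cup\{x\}$ [15]. In item 4, $g_j$ is extended by $g_j\circ\pi$, and $|\pi x-\pi z|\le|x-z|$. $\square$

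We will also use the following fact. If some boxes have a common point and each is enlarged by $\delta$ on every side, then their intersection is enlarged by exactly $\delta$.

### Constraint systems

The rows are divided into equations $f_j(x)=0$, $j\in E$, and inequalities $f_j(x)\le0$, $j\in I$. An **$\varepsilon$-solution** is a point of the box $[x]$ that violates each constraint by at most $\varepsilon$. An algorithm **$\varepsilon$-solves** the system if it returns an $\varepsilon$-solution or correctly states that $[x]$ contains no exact solution.

A set $Z\subset[x]$ **refutes** the system if there are no $x\in[x]$ and $y\in T_{f,Z}(x)$ with $y_E=0$ and $y_I\le0$. A single point $z$ is a corner of each sub-box obtained by cutting $[x]$ at $z$ in all dimensions. It refutes the system exactly when the corner relaxations of all these sub-boxes, built from $z$ and $[A]$, are empty.

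**Example.** On $[0,1]$, take the inequalities given by $f_1(x)=(x-0.4)/2$ and $f_2(x)=(0.6-x)/2$, with slopes enclosed in $[\frac14,1]$ and $[-1,-\frac14]$. At $x=\frac12$, the two corners only prove $f_1,f_2\ge-0.075$. The single point $z=\frac12$ refutes the system, since it proves $f_1\ge0.05$ on its right and $f_2\ge0.05$ on its left.

## 3 Finding the expansion points

### 3.1 Certificates and search

Fix a box $[x]$ of width $w$ and a 1-Lipschitz **merit function** $\Psi:[x]\times\mathbb R^m\to\mathbb R$. After scaling, this covers the maximal constraint violation and penalized objectives. We want to compute

$$v(f)=\min_{x\in[x]}\Psi(x,f(x)).$$

A set $Z\subset[x]$ proves the lower bound

$$\mathrm{lb}(f,Z)=\min\{\Psi(x,y):\ x\in[x],\ y\in T_{f,Z}(x)\}.$$

**Definition 2.** *The* **certificate number** *$k(\varepsilon)$ is the least $k\ge1$ such that every compatible $f$ has a set $Z$ of at most $k$ points with $\mathrm{lb}(f,Z)\ge v(f)-\varepsilon$.*

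*The* **search cost** *$Q(\varepsilon)$ is the least $q\ge1$ such that a deterministic algorithm encloses $v(f)$ in an interval of width $\varepsilon$, for every compatible $f$, with at most $q$ evaluations.*

Both numbers are finite, as a fine grid shows. The points counted by $k$ are chosen with full knowledge of $f$, whereas those counted by $Q$ have to be discovered.

### 3.2 A quantile Taylor form

We first compare $v(f)$ with a threshold $t$. Fix $\eta>0$, and put $k=k(\eta)$ and $\delta=\eta/4$.

One evaluation at a point $x^0$ places all the values of $f$ in $[y]=f(x^0)+[-w,w]^m$. Choose a grid $G\subset[x]\times[y]$ that has a point within $\delta$ of every point of $[x]\times[y]$, with

$$|G|\le(1+4w/\eta)^{n+m}.$$

The **band** of $g=(z,y)\in G$ is

$$B_g(x)=y+[A](x-z)+[-2\delta,2\delta]^m .$$

The band of a tuple of grid points is the intersection of their bands. We form two pools of candidates.

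- The **primal pool** $\mathcal P$ contains the $g\in G$ with $\Psi(g)\le t+\delta$.
- The **dual pool** $\mathcal D$ contains the $c\in G^k$ such that $\Psi(x,y)\ge t+2\eta$ for all $x\in[x]$ and $y\in B_c(x)$.

A candidate $c$ is **valid** if $f(x)\in B_c(x)$ for all $x\in[x]$.

**Lemma 2.** *If $v(f)\le t$, then $\mathcal P$ contains a valid candidate. If $v(f)\ge t+4\eta$, then $\mathcal D$ contains one.*

**Proof.** If $g\in G$ is within $\delta$ of $(z,f(z))$, then

$$T_{f,\{z\}}(x)\subseteq B_g(x)\subseteq T_{f,\{z\}}(x)+[-4\delta,4\delta]^m. \tag{1}$$

Taking a minimizer for $z$ proves the first claim.

For the second, take at most $k$ points $Z$ with $\mathrm{lb}(f,Z)\ge t+3\eta$. Round the pairs $(z,f(z))$ to $G$, with repetitions if needed. By (1), the resulting tuple $c$ is valid, and every point of $B_c(x)$ is within $4\delta=\eta$ of $T_{f,Z}(x)$. Hence $c\in\mathcal D$. $\square$

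Now let $\mathcal P$ and $\mathcal D$ stand for any nonempty subsets of the two pools. Put

$$r_{\mathcal P}=\Big\lceil\frac{|\mathcal P|}{2mk}\Big\rceil,\qquad r_{\mathcal D}=\Big\lceil\frac{|\mathcal D|}{2m}\Big\rceil .$$

For $\mathcal C\in\{\mathcal P,\mathcal D\}$, consider row $j$ of the bands $B_c(x)$, $c\in\mathcal C$. Let $L_j^{\mathcal C}(x)$ be the $r_{\mathcal C}$-th largest lower endpoint, and $U_j^{\mathcal C}(x)$ the $r_{\mathcal C}$-th smallest upper endpoint. For a tuple, the endpoints are the largest lower endpoint and the smallest upper endpoint of its members, even when they cross.

The **quantile Taylor form** is the pair

$$L=\max(L^{\mathcal P},L^{\mathcal D}),\qquad U=\min(U^{\mathcal P},U^{\mathcal D}).$$

A value of $f$ outside $[L,U]$ invalidates many candidates. The next lemma provides a point where every value is outside.

**Lemma 3 (Crossing).** *There are $z\in[x]$ and $j$ such that $L_j(z)>U_j(z)$.*

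**Proof.** Suppose that $L\le U$ on $[x]$, and put $h=L$. By items 1 and 2 of Lemma 1, $h$ is compatible.

Fix $x$ and a pool $\mathcal C$. In each row, at most $r_{\mathcal C}-1$ candidates have a lower endpoint above $h_j(x)$, and at most $r_{\mathcal C}-1$ have an upper endpoint below it. Therefore

$$\#\{c\in\mathcal C: h(x)\notin B_c(x)\}\le2m(r_{\mathcal C}-1). \tag{2}$$

For $\mathcal D$, the right side is smaller than $|\mathcal D|$. At every $x$, the value $h(x)$ thus lies in the band of some dual candidate, so that $v(h)\ge t+2\eta$. The definition of $k$ applies to $h$. It gives a set $Z$ of at most $k$ points with $\mathrm{lb}(h,Z)\ge t+\eta$.

For $\mathcal P$, the right side of (2) is smaller than $|\mathcal P|/k$. Hence some $g=(x',y')\in\mathcal P$ satisfies $h(z)\in B_g(z)$ for all $z\in Z$. Equivalently,

$$y'\in h(z)+[A](x'-z)+[-2\delta,2\delta]^m\qquad\text{for all } z\in Z.$$

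So $y'$ is within $2\delta$ of the nonempty box $T_{h,Z}(x')$. It follows that $\Psi(g)\ge t+\eta-2\delta=t+2\delta$, which contradicts $g\in\mathcal P$. $\square$

### 3.3 The quantile algorithm

**Algorithm 1** `QuantileTest` $(f,[x],\Psi,t,\eta)$

```
evaluate f at one point and build the pools P and D
while P and D are both nonempty do
    z ← a point where the quantile Taylor form crosses   /* Lemma 3 */
    y ← f(z)
    remove from P and D every candidate c with y ∉ B_c(z)
end while
if P is empty then return "v(f) > t" else return "v(f) < t + 4η"
```

**Proposition 1.** *The answer of `QuantileTest` is correct. The number of evaluations is at most $4m(n+m)\,k(\eta)\ln(1+4w/\eta)+2$.*

**Proof.** Valid candidates are never removed, so correctness follows from Lemma 2.

At a crossing point, $f_j(z)<L_j(z)$ or $f_j(z)>U_j(z)$. Each iteration therefore removes at least a fraction $1/(2mk)$ of $\mathcal P$ or at least a fraction $1/(2m)$ of $\mathcal D$. Initially $|\mathcal P|\le|G|$ and $|\mathcal D|\le|G|^k$. Each of the two events can thus occur at most $2mk\ln|G|$ times without emptying a pool. We add the initial evaluation and the last iteration. $\square$

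The two quantile levels balance the sizes of the pools. This is why the bound is linear in $k$.

**Theorem 1 (Search and certificates).** *There is an absolute constant $C$ such that, for every interval matrix scaled as in Section 2, every 1-Lipschitz merit function and $0<\varepsilon\le w$,*

$$k(\varepsilon)\ \le\ Q(\varepsilon)\ \le\ C\,m(n+m)\,k(\varepsilon/5)\,\log^2(2w/\varepsilon).$$

**Proof.** Suppose that an algorithm evaluates $f$ on $Z$ and returns $[t,t+\varepsilon]$. We may assume that $Z$ is nonempty. If $y\in T_{f,Z}(x)$, item 3 of Lemma 1 gives a compatible $f'$ with $f'(x)=y$ on which the algorithm behaves identically. Hence $\Psi(x,y)\ge v(f')\ge t\ge v(f)-\varepsilon$. This proves the first inequality.

For the second, put $\eta=\varepsilon/5$. One evaluation encloses $v(f)$ in an interval of width $w$. Given an enclosure $[a,b]$, run the test with $t=(a+b)/2-2\eta$. Either answer gives an enclosure of width $(b-a)/2+2\eta$. After $\lceil\log_2(w/\eta)\rceil$ tests, the width is at most $5\eta$. $\square$

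## 4 Systems refuted by one expansion point

In this section $[x]=[0,1]^n$, and the equations are **independent**: $A_E$ has full row rank for every $A\in[A]$. Their condition number is

$$\kappa=\max_{A\in[A],\ \mu\ne0}\frac{\|\mu\|_1}{\|\mu^TA_E\|_1}.$$

It is finite by compactness, and at least 1 by our scaling. If there is no equation, we put $\kappa=0$.

### 4.1 Stable interval matrices

We regard the $2n$ bounds of a box as additional inequalities $f_j(x)\le0$, $j\in\mathcal B$. Their rows are $A_j=\pm e_i^T$, with $\Delta_j=0$.

**Definition 3 (Blocking set; stability).** *A set $J\subseteq I\cup\mathcal B$ is* **blocking** *for a real matrix $A$ if no direction $d$ satisfies $A_Ed=0$ and $A_jd<0$ for all $j\in J$. The interval matrix $[A]$ is* **stable** *if all the matrices of $[A]^\circ$ have the same blocking sets.*

Appendix A gives three families of stable matrices. By Motzkin's theorem of the alternative, $J$ is blocking for $A$ if and only if there are $\lambda$ and $\mu$ with

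$$\lambda^TA_J+\mu^TA_E=0,\qquad\lambda\ge0,\qquad\textstyle\sum_j\lambda_j=1. \tag{3}$$

These multipliers satisfy $\|\mu\|_1\le\kappa$, so being blocking is a closed condition on $A\in[A]$. In the stable case, a set that is blocking for one matrix of $[A]^\circ$ is therefore blocking for every matrix of $[A]$.

### 4.2 Duality in the stable case

For a sub-box $[b]\subseteq[x]$, consider the penalty function

$$\Phi_{[b]}(x,y)=\max\Big(\mathrm{dist}(x,[b]),\ \max_{j\in I}y_j\Big)+\kappa\|y_E\|.$$

It is nonnegative, and $\Phi_{[b]}(x,f(x))=0$ exactly when $x$ is a solution in $[b]$. The next lemma says that one Taylor form proves its exact minimum.

**Lemma 4.** *Let $[A]$ be stable and $f$ compatible on $\mathbb R^n$. There is $z\in\mathbb R^n$ such that*

$$\Phi_{[b]}\big(x,\ f(z)+A(x-z)\big)\ \ge\ \Phi_{[b]}(z,f(z))\qquad\text{for all }x\in\mathbb R^n,\ A\in[A]. \tag{4}$$

**Proof.** Assume first that $f$ is smooth and that $f'(x)\in[A]^\circ$ everywhere.

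The set $\{f_E=0\}$ is nonempty. To see this when $E\ne\emptyset$, let $x$ minimize the coercive function $\|f_E(x)\|+\|x\|/(2\kappa)$. By the definition of $\kappa$ and norm duality, some $d$ satisfies $f_E'(x)d=-f_E(x)$ and $\|d\|\le\kappa\|f_E(x)\|$. The directional derivative along $d$ is at most $-\|f_E(x)\|/2$. Hence $f_E(x)=0$.

Let $\varphi=\max_{j\in I\cup\mathcal B}f_j$, where the bounds are those of $[b]$. This function is coercive, so it attains its minimum on $\{f_E=0\}$ at some point $z$. The set $J=\{j\in I\cup\mathcal B:f_j(z)=\varphi(z)\}$ is blocking for $f'(z)$. Otherwise the implicit function theorem would give a curve in $\{f_E=0\}$ along which $\varphi$ decreases. By stability, $J$ is blocking for every $A\in[A]$.

Fix $A$ and $x$, and put $y_j=f_j(z)+A_j(x-z)$ for all rows, bounds included. With the multipliers (3) of this matrix $A$,

$$\max_{j\in J}y_j\ \ge\ \lambda^Ty_J\ =\ \varphi(z)-\mu^Ty_E\ \ge\ \varphi(z)-\kappa\|y_E\|.$$

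Since $\mathrm{dist}(x,[b])=\max(0,\max_{j\in\mathcal B}y_j)$, the left side of (4) is at least $\max(0,\varphi(z))$. This is the right side of (4).

For a general $f$, put $g(x)=f(x)-A^cx$, and let $g_s$ be its convolution with a smooth probability density supported in the ball of radius $s\in(0,1)$. The function $f^s(x)=A^cx+(1-s)g_s(x)$ is smooth and has its Jacobian in $[A]^\circ$. It tends to $f$ locally uniformly as $s\to0$. The corresponding points $z_s$ stay bounded, because (4) gives

$$\mathrm{dist}(z_s,[b])\le\Phi_{[b]}(z_s,f^s(z_s))\le\Phi_{[b]}(0,f^s(0)).$$

Inequality (4) passes to the limit along a convergent subsequence. $\square$

### 4.3 Hidden solutions in the unstable case

Our lower bounds use the following standard argument.

**Lemma 5.** *Let $f$ be a compatible system without an $\varepsilon$-solution. Let $\tilde f$ be drawn at random from finitely many compatible systems, each having a solution. Suppose that $\Pr[\tilde f(x)\ne f(x)]\le q$ for every $x$.*

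*Then every set refuting $f$ has at least $1/q$ points. Moreover, a randomized algorithm that $\varepsilon$-solves every compatible system with probability at least $2/3$ makes on average at least $1/(3q)$ evaluations on $f$.*

**Proof.** A refuting set must distinguish $f$ from every $\tilde f$, and the union bound gives the first claim.

The algorithm answers "no solution" with probability at least $2/3$ on $f$, and at most $1/3$ on $\tilde f$. With the same random choices, the two runs coincide until a point where $f\ne\tilde f$ is evaluated. This event thus has probability at least $1/3$. Its probability is also at most $q$ times the expected number of evaluations on $f$. $\square$

Given $J\subseteq I\cup\mathcal B$, let $M(A)$ denote the matrix with rows $A_j$, $j\in E\cup J$.

**Lemma 6.** *If $[A]$ is not stable, there are a matrix $A\in[A]^\circ$, a set $J$ containing no two opposite bounds, vectors $\xi$ and $d$, and a row $j\in E\cup J$ such that*

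$$\xi^TM(A)=0,\qquad\xi_J>0,\qquad M(A)d=0,\qquad\xi_j\,\Delta_j|d|\ne0 .$$

**Proof.** Take an inclusion-minimal $J$ that is blocking for some, but not all, matrices of $[A]^\circ$. Two opposite bounds are always blocking, so $J$ contains no such pair. No proper subset of $J$ is blocking for any matrix of $[A]^\circ$. Indeed, by minimality it would be blocking for all of them, and so would $J$.

Let $\Omega$ be the set of $A\in[A]^\circ$ for which $J$ is blocking. It is a nonempty, proper, closed subset of the connected set $[A]^\circ$. Hence it is not open in $[A]^\circ$.

For $A\in\Omega$, the multiplier $\xi=(\mu,\lambda)$ of (3) has $\lambda>0$, and it spans the left kernel of $M(A)$. For suppose that $(\mu',\lambda')$ were a second, independent kernel vector. Independence of the equations would prevent $\lambda'$ from being a multiple of $\lambda$. A combination of the two vectors would then satisfy (3) on a proper subset of $J$. Thus $M(A)$ has rank $|E|+|J|-1$.

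Suppose that the lemma fails for this $J$. Take $A\in\Omega$, with multiplier $\xi$, and any $A''\in[A]^\circ$. Let $A'\in[A]^\circ$ have the rows of $A$ where $\xi_j\ne0$, and those of $A''$ elsewhere. Then $A'\in\Omega$, with the same multiplier.

By assumption, every $d\in\ker M(A')$ satisfies $\Delta_j|d|=0$ whenever $\xi_j\ne0$. For these rows, $A''_jd=A'_jd=0$. The other rows of $A'$ and $A''$ agree. Hence $\ker M(A')\subseteq\ker M(A'')$, and the rows of $M(A'')$ are dependent.

As $A''\to A$, unit left kernel vectors of $M(A'')$ can accumulate only at $\pm\xi/\|\xi\|$. For $A''$ close to $A$, their $J$-components therefore have one strict sign, and $A''\in\Omega$. So $\Omega$ is open, a contradiction. $\square$

### 4.4 The dichotomy

**Theorem 2 (Dichotomy).** *Consider the compatible systems on $[0,1]^n$. Assume that the equations are independent, and let $0<\varepsilon\le1$.*

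*(a) If $[A]$ is stable, every system without a solution is refuted by one point. Moreover, a deterministic algorithm $\varepsilon$-solves every system with*

$$O\Big(n\,m\,(n+m)\,\log^2\frac{2n(1+\kappa)}{\varepsilon}\Big)$$

*evaluations, where the implied constant is absolute.*

*(b) If $[A]$ is not stable, there is a constant $c>0$, depending on $[A]$ and $E$ but not on $\varepsilon$, with the following property. Some system without an $\varepsilon$-solution cannot be refuted by fewer than $c/\varepsilon$ points. On this system, every $\varepsilon$-solving algorithm makes on average at least $c/\varepsilon$ evaluations, even if it is randomized with error probability $1/3$.*

**Proof of (a).** Extend $f$ by item 4 of Lemma 1, and take the point $z$ of Lemma 4 for $[b]=[x]$. If there is no solution, the right side of (4) is positive. The projection $\pi z$ then refutes the system.

For the algorithm we work in $[x]^+=[-1,2]^n$. Evaluating the extension of $f$ costs one evaluation in $[x]$. For $[b]\subseteq[x]$, the merit function

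$$\Psi=\min(\Phi_{[b]},1)/(1+\kappa)$$

is 1-Lipschitz. We claim that its certificate number on $[x]^+$ is 1 at every precision.

Let $h$ be compatible on $[x]^+$. Extend it by projection onto $[x]^+$, take its point $z$ from Lemma 4, and put $\phi=\Phi_{[b]}(z,h(z))$. The projection of $z$ onto $[x]^+$ proves the lower bound $\min(\phi,1)/(1+\kappa)$. If $\phi\le1$, then $z\in[x]^+$ and the bound is attained at $z$. If $\phi>1$, it is attained everywhere. This proves the claim.

Now put

$$V([b])=\min_{x\in[x]^+}\Phi_{[b]}(x,f(x)),\qquad S=n\lceil\log_2(4/\varepsilon)\rceil,\qquad\gamma=\frac{\varepsilon}{4(S+1)}.$$

Let $t+\gamma\le1$. By Proposition 1, `QuantileTest` with threshold $t/(1+\kappa)$ and $\eta=\gamma/(4(1+\kappa))$ establishes either $V([b])>t$ or $V([b])<t+\gamma$. It uses $O(m(n+m)\log((1+\kappa)/\gamma))$ evaluations.

Apply it first to $[x]$ with $t=0$. The first answer proves that there is no solution. The second gives $V([x])<\gamma$, and we continue for $S$ steps.

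Before step $i$ we hold a box $[b]$ with $V([b])<i\gamma$. Bisect its longest side to obtain $[b_1]$ and $[b_2]$. Note that $V([b])=\min(V([b_1]),V([b_2]))$. Test $[b_1]$ with $t=i\gamma$. Keep $[b_2]$ after the first answer, and $[b_1]$ after the second. In both cases the new box has $V<(i+1)\gamma$.

The last box has width at most $\varepsilon/4$ and satisfies $V<\varepsilon/4$. Each of its points is within $\varepsilon/2$ of a point violating the constraints by less than $\varepsilon/4$, and is therefore an $\varepsilon$-solution. The $S+1$ tests give the stated count.

**Proof of (b).** Take $A,J,\xi,d,j$ from Lemma 6, scaled so that $\|\xi\|_1=\|d\|=1$. Row $j$ is not a bound, since $\Delta_j\ne0$. Let $x^0$ be the center of the face of $[x]$ on which the bounds in $J$ are active. The segment $x^0+sd$, $|s|\le\frac12$, lies in this face.

Put $\sigma=\mathrm{sign}\,\xi_j$ and $\beta=2\varepsilon/|\xi_j|$. Define the affine system

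$$f_i(x)=A_i(x-x^0)+\begin{cases}\sigma\beta&\text{if } i=j,\\ -1&\text{if } i\in I\setminus J,\\ 0&\text{otherwise.}\end{cases}$$

The bounds in $J$ also have the form $f_i(x)=A_i(x-x^0)$. Hence $\sum_{i\in E\cup J}\xi_if_i(x)=2\varepsilon$ for all $x$. At an $\varepsilon$-solution this sum would be at most $\varepsilon$, so there is none.

Since $A\in[A]^\circ$, some $\theta>0$ satisfies $|A_j-A^c_j|+\theta\Delta_j\le\Delta_j$. For a point $p$ of the segment, let $f^p$ be obtained by replacing $f_j$ with

$$f_j(x)-\sigma\max\big(0,\ \beta-\theta\Delta_j|x-p|\big).$$

This system is compatible, and $p$ is an exact solution. It differs from $f$ only where $\Delta_j|x-p|<\beta/\theta$. These regions are disjoint when the parameters $s$ are spaced by $2\beta/(\theta\Delta_j|d|)$.

We thus obtain at least $\theta|\xi_j|\Delta_j|d|/(4\varepsilon)$ systems with disjoint regions. Lemma 5, with the uniform distribution on them, completes the proof. $\square$

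### Constrained global optimization

Let an objective $f_0$ be one of the $m$ rows, counted as an inequality in Definition 3. Let $f^*$ be its minimum subject to the other constraints, with $f^*=+\infty$ if they are infeasible.

**Corollary 1.** *If the equations are independent and $[A]$ is stable, then $O(nm(n+m)\log^3(2n(1+\kappa)/\varepsilon))$ evaluations suffice to prove infeasibility or to find an $\varepsilon$-solution $x$ of the constraints with $f_0(x)\le f^*+\varepsilon$.*

**Proof.** One evaluation encloses the range of $f_0$ in an interval $[a,b]$ of width 2. Apply Theorem 2(a), at precision $\varepsilon/2$, with the constraint $f_0-t\le0$. The value $t=b$ either proves infeasibility or gives a first point.

Bisection on $t$ then maintains $a\le f^*$ and an $\varepsilon$-solution with $f_0\le b+\varepsilon/2$. We stop when $b-a\le\varepsilon/2$. $\square$

## 5 One redundant equation

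A square system with a regular interval Jacobian falls under Theorem 2(a). For over-constrained systems, the natural analogue of regularity is full column rank, which still guarantees that there is at most one solution. It does not guarantee a polynomial cost.

To keep the formulas simple, we use here the box $[-2,2]^n$ and rows of $\ell_1$ norm at most 3. Rescaling changes only absolute constants.

**Theorem 3.** *There is $c>0$ such that, for infinitely many $n$, some $(n+1)\times n$ interval matrix has the following properties.*

1. *We have $\|Ad\|\ge\|d\|/2000$ for all $A\in[A]$ and all $d$.*
2. *Some compatible system of $n+1$ equations has no $\frac17$-solution and cannot be refuted by fewer than $2^{cn}$ points. On this system, every $\frac17$-solving algorithm, even randomized with error probability $1/3$, makes on average at least $2^{cn}$ evaluations.*

**Proof.** Friedman [7] proved that, for a fixed degree $D\ge3$, a random $D$-regular graph on $p$ vertices has second eigenvalue at most $2\sqrt{D-1}+o(1)$ with probability tending to 1. Take $D=2000$ and a large multiple $p$ of 3. Fix a simple $D$-regular graph on $p$ vertices whose second eigenvalue is at most $D/20$.

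There is a variable $u_i$ for each vertex and a variable $v_{ij}$ for each of the $1000p$ edges, so $n=1001p$. Write $\bar u$ for the average of the $u_i$, and $\langle v\rangle$ for the average of the $|v_{ij}|$. The $n+1$ equations are

$$u_i-g_i(v)=0,\qquad v_{ij}-u_i-u_j=0,\qquad\bar u-\tfrac13=0 .$$

Only the functions $g_i$ are uncertain. Each of their partial derivatives is enclosed in $[-\theta,\theta]/(1000p)$, where $\theta=18/19$. This defines $[A]$.

*Property 1.* For $a,b\in[-1,1]$ we have $|a+b|\le1+ab$. If $\bar u=0$ and $\|u\|\le1$, the eigenvalue bound shows that the average of $u_iu_j$ over the edges is at most $1/20$. By homogeneity,

$$\big\langle(u_i+u_j)_{ij}\big\rangle\le\tfrac{21}{20}\|u\|\qquad\text{whenever }\bar u=0. \tag{5}$$

Let $d=(u,v)$ and $\rho=\|Ad\|$. The three groups of rows give

$$\|u\|\le\rho+\theta\langle v\rangle,\qquad|v_{ij}-u_i-u_j|\le\rho,\qquad|\bar u|\le\rho .$$

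Applying (5) to the centered vector $(u_i-\bar u)_i$ yields $\langle v\rangle\le3\rho+\frac{21}{20}(\|u\|+\rho)$. Therefore $\|u\|\le5\rho+\frac{189}{190}\|u\|$. This gives $\|u\|\le950\rho$ and $\|v\|\le1901\rho$.

*Property 2.* The system with $g=0$ has no $\frac17$-solution, since $\max(\|u\|,|\bar u-\frac13|)\ge\frac16$. For $s\in\{-1,1\}^p$, put

$$v^s_{ij}=s_i+s_j,\qquad g_i^s(v)=s_i\max\big(0,\ 1-\theta\langle v-v^s\rangle\big).$$

The resulting system is compatible. It has the solution $(s,v^s)$ when $\bar s=\frac13$. It differs from the first system only where $\langle v-v^s\rangle<19/18$.

Draw the $s_i$ independently, with $\Pr[s_i=1]=\frac23$. Then $s_i+s_j$ takes the values $2,0,-2$ with probabilities $\frac49,\frac49,\frac19$. Its median is 0, so for every fixed $v$,

$$\mathbb E\langle v-v^s\rangle\ \ge\ \mathbb E|s_i+s_j|=\tfrac{10}{9}.$$

Changing one $s_i$ changes $\langle v-v^s\rangle$ by at most $4/p$. By the bounded differences inequality [14], this quantity falls $\tau$ below its mean with probability at most $\exp(-\tau^2p/8)$. With $\tau=1/18$,

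$$\Pr\big[\langle v-v^s\rangle<\tfrac{19}{18}\big]\le e^{-p/2592}.$$

The event $\bar s=\frac13$ is the mode of a binomial distribution, so its probability is at least $1/(p+1)$. After conditioning on it, Lemma 5 applies with $q=(p+1)e^{-p/2592}$. $\square$

The exponential order is exact. Subdivide the box into cubes of width $w$, and keep those whose center satisfies $\|f\|\le3w/2$. No solution is lost. By property 1, the centers kept are within $6000w$ of one another, so there are $2^{O(n)}$ of them. Repeatedly halving the cubes kept therefore $\varepsilon$-solves these systems with $2^{O(n)}\log(2/\varepsilon)$ evaluations. Neither alternative of Theorem 2 describes this family.

## 6 Conclusion

For a fixed interval Jacobian, the worst-case number of expansion points that a solver must try is controlled by the worst-case number that it must exhibit. When the equations are independent, stability characterizes the matrices for which one point refutes every infeasible system. It is also the exact boundary between a polylogarithmic cost and a cost of order at least $1/\varepsilon$. Full column rank does not play the same role for over-constrained systems.

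These results concern evaluations only. `QuantileTest` handles exponentially large pools, and we do not propose it as a practical contractor. Even checking independence is co-NP-hard, since it includes checking regularity [18]. The lower bounds apply to solvers that keep $[A]$ fixed. They do not cover solvers that obtain tighter enclosures on sub-boxes from the expression of $f$.

Whether stable systems can be solved in polynomial time remains open.

## A Three families of stable matrices

The equations are again assumed independent. Multiplying rows by positive constants does not affect stability.

### A.1 Minors of constant sign

Suppose that each minor of $A$ has a constant sign in $\{+,-,0\}$ on $[A]^\circ$. By Cramer's rule, the minimal linear dependencies among the rows and the bounds have constant sign patterns. Every dependency is a sum of minimal ones that agree with it in sign. The solvability of (3) therefore does not depend on $A$, and $[A]$ is stable.

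This covers every sufficiently narrow interval matrix around a real matrix with no vanishing minor.

### A.2 Square systems with side constraints

If there are $n$ independent equations, then $A_Ed=0$ forces $d=0$. Every nonempty set is blocking, so $[A]$ is stable whatever the inequalities are.

### A.3 Monotone systems

Suppose that there is no equation and that, throughout $[A]$, each row is of one of two kinds:

- a row $a-e_i^T$ with $a\ge0$ and $\|a\|_1<1$, which comes from a constraint $x_i\ge g(x)$ and is said to have *head* $i$;
- a nonnegative row, which comes from a nondecreasing constraint or objective.

Lower bounds are of the first kind and upper bounds of the second. The intervals may be wide, and minors may change sign. The supports of the vectors $a$ and of the nonnegative rows are constant on $[A]^\circ$.

Given $J$, start from the set $K$ of all variables. Repeatedly remove a variable $i$ such that no row of $J$ with head $i$ has $\mathrm{supp}\,a\subseteq K$. Let $i_1,i_2,\dots$ be the variables removed, and let $K$ now denote the final set. We claim that $J$ is blocking if and only if it contains a nonnegative row supported in $K$.

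Suppose that $A_Jd<0$ and $K\ne\emptyset$, and let $i$ minimize $d_i$ on $K$. Some row gives $d_i>ad\ge\|a\|_1d_i$, so $d$ is positive on $K$. Whether or not $K$ is empty, a nonnegative row supported in $K$ thus cannot be negative on $d$.

Conversely, suppose that $J$ contains no such row. Put $d=1$ on $K$ and $d_{i_r}=-R^{\,n+1-r}$. Rows with head in $K$ are negative on $d$. Every row of $J$ with head $i_r$ involves a variable removed earlier, and every nonnegative row of $J$ involves a removed variable. Hence $A_Jd<0$ for $R$ large enough.

The criterion depends only on the supports, so $[A]$ is stable.
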